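\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}{\bf Lemma}[section]
\newtheorem{exam}{\bf Example}[section]
\newtheorem{rem}{\bf Remark}
\newenvironment{proof}{{\noindent\it Proof}\quad}{\hfill $\square$\par}
\numberwithin{equation}{section}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Minimal Core Reduction for Discrete Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The core of a problem $AX\approx B$ is defined for exact data, and an arbitrarily small error can make it as large as the problem itself. We show that a minimal core can be recovered from inexact data. Given tolerances $\delta$ for $A$ and $\eta$ for $B$, a deterministic polynomial algorithm returns an approximate core with backward errors $C\delta$ and $C\eta$. It has no more rows and no more columns than the core of \emph{any} problem within the tolerances. The constant $C$ is absolute, and no gap or rank assumption is made. For $d$ right-hand sides the algorithm uses $O(d+\min_k(k+d\sigma_{k+1}(A)/\delta))$ matrix-vector products. This order is optimal for every prescribed decay of the singular values, even among randomized algorithms, and attaining $C<2/\sqrt3$ is NP-hard.
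\end{abstract}

\section{Introduction}\label{sec_int}

We study the linear approximation problem
\begin{equation}\label{eq:AXB}
AX\approx B,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{m\times d},
\end{equation}
in which both $A$ and $B$ carry errors. This is the setting of the total least squares (TLS) treatment of discrete ill-posed problems \cite{FGHO}. For orthogonal matrices $P=[P_1,\,P_2]$ and $Q=[Q_1,\,Q_2]$, write
\begin{equation}\label{eq:split}
P\T\begin{bmatrix}B&A\end{bmatrix}\begin{bmatrix}I_d&\\&Q\end{bmatrix}
=\begin{bmatrix}B_1&A_{11}&A_{12}\\B_2&A_{21}&A_{22}\end{bmatrix}.
\end{equation}
If $A_{12}$, $A_{21}$ and $B_2$ vanish, then \eqref{eq:AXB} reduces to $A_{11}X_1\approx B_1$. One such splitting minimizes both dimensions of $A_{11}$, and it defines the \emph{core problem}. Paige and Strako\v s \cite{PS} introduced it for $d=1$ and suggested its use for ill-posed problems. Hn\v etynkov\'a, Ple\v singer and Strako\v s \cite{HPS13,HPS15} treated $d>1$. The core can be read from the singular value decomposition (SVD) or from the Golub--Kahan bidiagonalization. Both constructions depend on exact tests for zero or for equality, as does the recent decomposition theory of Yu, Carpentieri and Jing \cite{YCJ}.

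For inexact data, Zhang and Wei \cite{ZW} proposed to require only that the three blocks be small. Following them, we call $\{B_1,A_{11}\}$ a \emph{$(\delta,\eta)$-core} if
\begin{equation}\label{eq:appx}
\max\{\|A_{12}\|,\|A_{21}\|\}\le\delta,\qquad \|B_2\|\le\eta .
\end{equation}
They computed such a core for $d=1$ from a randomized low-rank approximation of $A$ \cite{HMT}, and left $d>1$ open. The size of their core is the numerical rank of $A$. What is lost in this approach is minimality, the property that defines the exact core.

Let $p_*(\delta,\eta)$ be the least number of rows of $A_{11}$ in a $(\delta,\eta)$-core, and let $q_*(\delta,\eta)$ be the least number of columns. Deleting the three small blocks is a perturbation of the size \eqref{eq:appx}. Conversely, an exact splitting of a perturbed problem satisfies \eqref{eq:appx} for the original data. Hence $p_*$ and $q_*$ are the least dimensions of the exact core of any problem
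\[
(A+E)X\approx B+F,\qquad \|E\|\le\delta,\quad\|F\|\le\eta .
\]
They play for the core the role that the numerical rank plays for the rank. The usual tools do not reveal them. Section~\ref{sec_ex} shows that one can miss $q_*$ by an unbounded factor by stopping the bidiagonalization at a small entry, by truncating the SVD, or by clustering singular values and dropping small Fourier coefficients.

The same difficulty is familiar in control theory, where the staircase form need not reveal a nearby uncontrollable system \cite{Paige}. The distance to uncontrollability, which concerns the removal of one mode, can be computed \cite{Eising,Gu}. For several modes there is a characterization by a nonconvex singular value optimization \cite{KMNT}. We know of no earlier polynomial algorithm that approximates the distance to a core of prescribed size within a constant factor, even for $d=1$.

This paper gives such an algorithm. It returns a $(C\delta,C\eta)$-core with at most $p_*(\delta,\eta)$ rows and at most $q_*(\delta,\eta)$ columns, where $C$ is an absolute constant. It applies $A$ and $A\T$ to at most $48\cN$ vectors, where
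\begin{equation}\label{eq:N}
\cN=d+\min_{k\ge0}\Big(k+\frac{d\,\sigma_{k+1}}{\delta}\Big).
\end{equation}
For $\sigma_j=j^{-\alpha}$ and $d=1$ this is of order $\delta^{-1/(\alpha+1)}$, whereas the numerical rank is of order $\delta^{-1/\alpha}$.

The method replaces the projector onto the discarded part by a matrix between $0$ and $I$, which makes \eqref{eq:appx} convex. Such a matrix can be rounded to a projector with a loss that does not depend on the dimension. The rounding is a form of Lin's theorem on almost commuting matrices \cite{Lin}. Rounding alone gives the dimensions only up to a factor. To reach $p_*$ and $q_*$ themselves we alternate a greedy enlargement with a semidefinite program that removes the accumulated error.

Section~\ref{sec_alg} develops the algorithm. Section~\ref{sec_err} proves the main theorem and the two lower bounds. Examples follow in Section~\ref{sec_ex}, and Section~\ref{sec_con} concludes.

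In what follows $\|\cdot\|$ is the 2-norm and $\|\cdot\|_F$ is the Frobenius norm. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. Projectors are orthogonal, $[H,Y]=HY-YH$, and inequalities between matrices refer to the semidefinite order. We write $\one_J(Y)$ for a spectral projector, $t_+=\max\{t,0\}$, $|T|=(T^*T)^{1/2}$, and $T=\re T+i\im T$ with Hermitian parts. Arithmetic is exact. An algorithm is called \emph{polynomial} if it uses polynomially many arithmetic operations, scalar function evaluations, eigenvalue and singular value decompositions, and semidefinite programs solved to a fixed absolute accuracy.

\section{Reduction Algorithm}\label{sec_alg}

Fix $\delta,\eta>0$ and put
\[
H=\frac1\delta\begin{bmatrix}0&A\\A\T&0\end{bmatrix},\quad
G=\frac1\eta\begin{bmatrix}B\\0\end{bmatrix},\quad
\Omega_1=\begin{bmatrix}I_m&\\&0\end{bmatrix},\quad
\Omega_2=\begin{bmatrix}0&\\&I_n\end{bmatrix},\quad \Gamma=\Omega_1-\Omega_2 .
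\]
Thus $\Gamma H\Gamma=-H$ and $\Gamma G=G$. A matrix is \emph{even} if it commutes with $\Gamma$. The letter $\Omega$ stands for $\Omega_1$ or $\Omega_2$, and $\rk_\Omega R=\rk(\Omega R)$. The \emph{defect} of a real symmetric $Y$ with $0\le Y\le I$ is
\[
\df(Y)=\max\{\|[H,Y]\|,\ \|Y^{1/2}G\|\}.
\]
The set $\{Y:\df(Y)\le K\}$ is convex, and it is invariant under $Y\mapsto\Gamma Y\Gamma$. For a projector $R$ we have $\|[H,R]\|=\|(I-R)HR\|$.

The splitting \eqref{eq:split} is a $(K\delta,K\eta)$-core exactly when the even projector $R=\diag(P_2P_2\T,Q_2Q_2\T)$ has $\df(R)\le K$. We therefore seek an even projector of small defect and large rank in each block. Compressing $(H,G,\Gamma)$ to the range of an even projector gives a problem of the same form.

\subsection{Rounding to a Projector}

The first lemma belongs to the theory of almost commuting matrices. Its formulation by projectors goes back to Davidson \cite{Dav}; see also \cite{Has,Her20}. For complex matrices and without $\Gamma$, the existence statement can be derived from the sharp form of Lin's theorem due to Kachkovskiy and Safarov \cite{KS}. Qualitative versions with symmetries are in \cite{LS,Her24}. We need a linear bound, both symmetries and an explicit construction, so we give a full proof. The use of a polar decomposition to open holes in the spectrum, and of a limit algebra, follows Friis and R{\o}rdam \cite{FR}.

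A discrete set $\Lambda\subset\mathbb R$ divides the line into \emph{cells}, namely the points of $\Lambda$ and the open intervals between them. The associated pinching is $D(X)=\sum_J\one_J(H)X\one_J(H)$, summed over the cells. Let $D_0$, $D_+$ and $D_-$ correspond to the integers, the odd integers and the even integers. Put $\varphi(t)=(5t-4)_+$ and $\sgn0=1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac34,\frac34]$.

\begin{algorithm}[ht]
\caption{Rounding, $R=\rd(Y)$}\label{alg_round}
\begin{algorithmic}[1]
\Require $H$ and an even real symmetric $Y$ with $0\le Y\le I$.
\State Put $X=32Y-3I$. If $[H,X]=0$, return $\one_{[1,\infty)}(X)$.
\For{$\varepsilon=1,\frac12,\frac14,\dots$}
\State Rescale a copy of $H$ so that $\|[H,X]\|=\varepsilon$, and use it below.
\State Factor $T_0=\cos\pi H+iD_0(X)=V|T_0|$, where $V$ is unitary, symmetric, even, and block diagonal for $D_0$. Put $E=V(\frac12I-|T_0|)_+$.
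\State Put $T_\pm=\cos\pi H+iD_\pm(X)+E$. If either is singular, take the next $\varepsilon$.
\State Put $W_\pm=T_\pm|T_\pm|^{-1}$ and $M_\pm=\sgn(\im W_\pm)\,\varphi(\pm\re W_\pm)$.
\State Put $\widehat X=X+\chi(X)(\im E+M_++M_-)\chi(X)$.
\State If $\widehat X^2\ge I/25$, return $\one_{(0,\infty)}(\widehat X)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem_round}
There is an absolute constant $C_0\ge4$ with the following property. Algorithm~\ref{alg_round} stops after a bounded number of passes and returns an even real projector $R$ with
\begin{equation}\label{eq:round}
\one_{[1/8,1]}(Y)\le R\le\one_{(1/16,1]}(Y),\qquad \|[H,R]\|\le C_0\|[H,Y]\|.
\end{equation}
In particular $\df(R)\le C_0\df(Y)$, and $\rk_\Omega R$ is at least the number of eigenvalues of $\Omega Y$ in $[\frac18,1]$.
\end{lem}

\begin{proof}
The last sentence follows from \eqref{eq:round}, since $R\le16Y$. The case $[H,X]=0$ is clear.

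\emph{Symmetries.} The matrix $T_0$ is complex symmetric and even. On each positive cell take a Takagi factorization $U\Sigma U\T$ of $T_0$ in a real orthonormal basis, and put $V=UU\T$. On the reflected cell use $\Gamma V\Gamma$. On the cell $\{0\}$ we have $\re T_0=I$, so the polar factor is unique and hence even. This defines $V$. Then $E$, $T_\pm$ and $W_\pm$ are complex symmetric and even. A symmetric unitary matrix has real, commuting Hermitian parts. Thus $\widehat X$ is real, symmetric and even.

\emph{A successful pass.} The matrices $\widehat X$ and $X$ agree on the range of $\one_{\{|t|\ge1\}}(X)$, which reduces both. This gives the inclusions in \eqref{eq:round}. Each of $\im E$, $M_+$ and $M_-$ has norm at most $1$ and is block diagonal for cells of length at most $2$. So its commutator with $H$ has norm at most $2$. Fourier inversion and the inequality $\|[H,e^{isX}]\|\le|s|\varepsilon$ give $\|[H,\chi(X)]\|=O(\varepsilon)$. Therefore $\|[H,\widehat X]\|=O(1)$.

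The block $RH(I-R)$ solves a Sylvester equation with right-hand side $R[\widehat X,H](I-R)$, whose coefficients have spectra in $[\frac15,\infty)$ and $(-\infty,-\frac15]$. Hence $\|[H,R]\|=O(1)=O(\varepsilon^{-1})\|[H,X]\|$. The last estimate is invariant under scaling of $H$. It remains to show that a pass succeeds whenever $\varepsilon$ is below an absolute constant.

\emph{The limit algebra.} Suppose instead that a sequence of passes, for inputs of any orders, fails while $\varepsilon\to0$. Note that $\|X\|\le29$. Work in the $C^*$-algebra of bounded matrix sequences modulo those that tend to zero in norm. Denote the classes of $\cos\pi H$, $X$, $D_0(X)$, $D_\pm(X)$, $V$, $E$, $T_0$, $T_\pm$ by $c$, $x$, $x_0$, $x_\pm$, $v$, $e$, $t_0$, $t_\pm$. Put $t=c+ix+e$.

Since $\|[\cos\pi H,X]\|\le\pi\varepsilon$ and pinchings are contractions, $c$ commutes with $x$, $x_0$ and $x_\pm$. Moreover,
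\begin{equation}\label{eq:rel}
(1-c^2)(x-x_0)=0,\qquad (1\pm c)(x-x_\pm)=0 .
\end{equation}
To see this, choose a Schwartz function $f$ with integral $1$ whose Fourier transform is supported in $[-1,1]$. With $\omega=\sqrt\varepsilon$ put
\[
X'=\int f(s)\,e^{isH/\omega}Xe^{-isH/\omega}\,ds .
\]
Then $\|X-X'\|=O(\omega)$, and $X'$ does not couple eigenvalues of $H$ that are more than $\omega$ apart. So the range of $X'-D(X')$ lies in the spectral subspace of $H$ within distance $\omega$ of $\Lambda$. There the relevant factor $1-\cos^2\pi H$ or $1\pm\cos\pi H$ is $O(\omega)$. This proves \eqref{eq:rel}.

The element $t_0=c+ix_0=v|t_0|$ is normal. Hence $v$ commutes with $|t_0|$, and so with $c$ and $x_0$. Thus $c$ is central in the unital $C^*$-algebra generated by $c,x,x_0,x_\pm,v$. We claim:
\begin{itemize}
\item[(a)] $t$ and $t_\pm$ are normal, and their moduli are at least $\frac12$.
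\item[(b)] Let $w=t|t|^{-1}$ and $w_\pm=t_\pm|t_\pm|^{-1}$. Then $g(\pm w_\pm)=g(\pm w)$ for every continuous $g$ on the unit circle that vanishes where $\re z\le0$.
\item[(c)] $\chi(x)e=e\chi(x)=e$ and $\chi(x)\varphi(\pm\re w)=\varphi(\pm\re w)$.
\end{itemize}
It suffices to check these in each irreducible representation of that algebra, where $c$ is a scalar in $[-1,1]$.

Let $|c|<1$. By \eqref{eq:rel} we have $x=x_0=x_\pm$, so $t=t_\pm=v\max\{|t_0|,\frac12\}$. This gives (a) and (b). All the elements commute. Where $|x|>\frac34$ we have $e=0$ and $|\re w|=|c|/\sqrt{c^2+x^2}\le\frac45$, which gives (c).

Let $c=1$. Then $e=0$, $t=t_+=1+ix$ and $t_-=1+ix_-$. So (a) holds, (b) with the plus sign is trivial, and in (b) with the minus sign both sides vanish. The previous inequality again gives (c). The case $c=-1$ is symmetric.

\emph{The gap.} By (a), the matrices $T_\pm$ are eventually invertible, and $w_\pm$ is the class of $W_\pm$. Let $m_\pm$ be the class of $M_\pm$. Choose a continuous $\psi$ on the circle that equals $1$ for $\re z\ge\frac45$ and $0$ for $\re z\le0$. Then $m_\pm=\psi(\pm w_\pm)m_\pm=m_\pm\psi(\pm w_\pm)$, and (b) yields
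\[
m_+m_-=0,\qquad m_\pm^2=\varphi(\pm\re w)^2,\qquad (\im w)\,m_\pm=|\im w|\,\varphi(\pm\re w).
\]
The second identity and (c) give $\chi(x)m_\pm=m_\pm$. So the class of $\widehat X$ is $\hat x=\im t+m_++m_-$. Since $\im t=|t|\im w$ and $t$ is normal, the third identity gives $(\im t)m_\pm\ge0$. Consequently
\[
\hat x^2\ \ge\ \tfrac14(\im w)^2+\varphi(\re w)^2+\varphi(-\re w)^2\ \ge\ \tfrac{0.19}{4}\ >\ \tfrac1{25},
\]
as one sees by separating $|\re w|\le0.9$ from $|\re w|\ge0.9$. Thus all late passes in the sequence succeed, which is a contradiction.
\end{proof}

\subsection{Minimal Core Reduction}

The next lemma finds a fixed fraction of what can be discarded. It adapts the barrier method of Batson, Spielman and Srivastava \cite{BSS,SS}.

\begin{lem}\label{lem_greedy}
Given $\Omega$, $K>0$ and an integer $1\le r\le m+n$, a polynomial procedure either reports failure or returns an even projector $R$ with
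\[
\df(R)\le320\,C_0K,\qquad \rk_\Omega R>r/8000 .
\]
It does not fail if some even projector $R_*$ has $\df(R_*)\le K$ and $\rk_\Omega R_*\ge r$.
\end{lem}

\begin{proof}
Scale $H$ and $G$ so that $K=1$. Put $\Delta=10^5/r$, $u_k=1000+k\Delta$, $a=10^{-3}$, and
\[
\Psi_u(T)=\tr\big[(uI-T)^{-1}-u^{-1}I\big].
\]

\emph{The procedure.} We choose orthonormal vectors $z_1,z_2,\dots$ in steps $k=0,\dots,\lfloor r/1000\rfloor$. At step $k$, let $S$ be the projector onto $z_1,\dots,z_k$. For an eigenvalue $\lambda$ of $H$ and a vector $z$ with $Sz=0$, put
\[
\phi(\lambda,z)=\begin{bmatrix}(I-S)(H-\lambda I)z\\ G\T z\end{bmatrix}.
\]
Let $\phi_1,\dots,\phi_k$ be the vectors of this form selected earlier, and let $T=\sum_{j\le k}\phi_j\phi_j\T$. We maintain $\|T\|<u_k$ and $\Psi_{u_k}(T)\le ka$. The vector $(I-S)Hz_j$ is obtained by applying $I-S$ to the upper part of $\phi_j$. Therefore
\begin{equation}\label{eq:load}
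\left\|\begin{bmatrix}(I-S)HS\\G\T S\end{bmatrix}\right\|^2\le\|T\|<u_k .
\end{equation}

Put $Z=(u_{k+1}I-T)^{-1}$ and $\zeta=\tr(Z^2-u_{k+1}^{-2}I)\ge0$. We look for $\lambda$ and a unit vector $z$ with $Sz=0$ such that $\phi=\phi(\lambda,z)$ satisfies
\begin{equation}\label{eq:step}
2\phi\T Z\phi+\frac{2\phi\T Z^2\phi}{\Delta\zeta+a}\ \le\ \|\Omega z\|^2-\tfrac14\|z\|^2 .
\end{equation}
This is one symmetric eigenvalue problem for each $\lambda$. If there is no solution, we report failure. Otherwise we take $z_{k+1}=z$ and $\phi_{k+1}=\phi$.

Inequality \eqref{eq:step} gives $\phi\T Z\phi\le\frac12$, so $\|T+\phi\phi\T\|<u_{k+1}$. By the Sherman--Morrison formula,
\[
\Psi_{u_{k+1}}(T+\phi\phi\T)=\Psi_{u_{k+1}}(T)+\frac{\phi\T Z^2\phi}{1-\phi\T Z\phi}
\le\Psi_{u_{k+1}}(T)+\Delta\zeta+a\le\Psi_{u_k}(T)+a .
\]
The last inequality holds because $-\partial_u\Psi_u(T)=\tr[(uI-T)^{-2}-u^{-2}I]$ is nonincreasing in $u$. So both invariants persist.

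The final $S$ has some rank $h>r/1000$. By \eqref{eq:load}, $\df(S)^2\le1100+10^5<320^2$. By \eqref{eq:step}, $\tr(\Omega S)\ge h/4$. The matrix $\Omega S\Omega$ has at most $h$ nonzero eigenvalues, all at most $1$, so at least $h/8$ of them are at least $\frac18$. Hence $R=\rd\big(\frac12(S+\Gamma S\Gamma)\big)$ has the stated properties.

\emph{No step fails when $R_*$ exists.} Take the SVD of the off-diagonal block of the compression $R_*HR_*$. It provides orthonormal eigenvectors $w_1,\dots,w_r$ of this compression with $\|\Omega w_i\|^2\ge\frac12$. Indeed, each singular vector in the block $\Omega$ is either a null vector or can be added to its partner and normalized. Let $\theta_i$ be the eigenvalues and $W=[w_1,\dots,w_r]$.

The columns $(H-\theta_iI)w_i$ form the matrix $(I-R_*)HW$, of norm at most $1$. So $\theta_i$ is within $1$ of an eigenvalue $\lambda_i$ of $H$, and the columns $(H-\lambda_iI)w_i$ form a matrix of norm at most $2$. Also $\|G\T W\|\le1$.

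At step $k\le r/1000$ we have $u_k\le1100$. Put $y_i=(I-S)w_i$, and let $\Phi$ have the columns
\[
\phi(\lambda_i,y_i)=\begin{bmatrix}(I-S)(H-\lambda_iI)w_i\\G\T w_i\end{bmatrix}
-\begin{bmatrix}(I-S)HS\\G\T S\end{bmatrix}w_i .
\]
The first terms form a matrix of squared norm at most $5$. By \eqref{eq:load}, the second terms form a matrix of squared norm at most $1100$ and rank at most $k$. Thus $\|\Phi\|^2\le2210$ and $\|\Phi\|_F^2\le13r$. It follows that
\begin{align*}
\tr(\Phi\T Z\Phi)&\le\|\Phi\|^2\Psi_{u_{k+1}}(T)+\|\Phi\|_F^2/u_{k+1}\le0.016\,r,\\
\tr(\Phi\T Z^2\Phi)&\le2210\,\zeta+13\cdot10^{-6}r\le0.023\,r\,(\Delta\zeta+a).
\end{align*}
So the left sides of \eqref{eq:step} for the pairs $(\lambda_i,y_i)$ sum to at most $0.078\,r$. The right sides sum to at least $(\sqrt{r/2}-\sqrt k)^2-r/4>0.2\,r$. For some $i$ the inequality is therefore strict. Then $y_i\ne0$, and normalizing $y_i$ gives a solution.
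\end{proof}

\medskip
Next we show that a part already discarded cannot block a better solution. Fix $\Omega$ and an even projector $R_*$ with $\df(R_*)\le1$, and put $s_*=\rk_\Omega R_*$. For an even projector $S$, let $e(S)$ be the number of eigenvalues of $\Omega(I-S)R_*(I-S)$ that are at least $\frac12$. The algorithms never use $R_*$ or $e(S)$.

\begin{lem}\label{lem_exch}
Let $S$ be an even projector with $\df(S)\le K$, where $K\ge1$. Let $\df'$ be the defect in the problem compressed to the range of $I-S$.
\begin{itemize}
\item[\rm(i)] $e(S)\ge s_*-\rk_\Omega S$.
\item[\rm(ii)] Some even projector $R'\le I-S$ has $\df'(R')\le3C_0K$ and $\rk_\Omega R'\ge e(S)$.
\item[\rm(iii)] Every even projector $R'\le I-S$ satisfies $\df(S+R')\le K+\df'(R')$.
\end{itemize}
\end{lem}

\begin{proof}
Put $Y=(I-S)R_*(I-S)$. It is the identity on the intersection of the ranges of $\Omega R_*$ and $I-S$, which proves (i).

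The compressed commutator of $Y$ is $(I-S)[H,Y](I-S)$, of norm at most $2K+1$. Also $\|Y^{1/2}(I-S)G\|=\|R_*(I-S)G\|\le1+K$. So $\df'(Y)\le3K$, and Lemma~\ref{lem_round} in the compressed problem proves (ii).

The part of $H$ that is off-diagonal with respect to $S$ has norm at most $K$. Its commutator with any projector therefore has norm at most $K$. Together with $\|(S+R')G\|\le\|SG\|+\|R'G\|$, this proves (iii).
\end{proof}

\medskip
Put $\gamma=1/8000$ and $C_1=1+960C_0^2$. We use two operations on an even projector $S$.

\medskip\noindent
\textsc{Extend}$(S,K)$. Apply Lemma~\ref{lem_greedy} to the compressed problem, with tolerance $3C_0K$ and every possible $r$. Return $S+R'$, where $R'$ is an output of largest $\rk_\Omega$, or $R'=0$ if all runs fail.

\medskip\noindent
\textsc{Reset}$(S)$. Solve the semidefinite program
\begin{equation}\label{eq:sdp}
\min\ \tr\big(\tfrac12\Omega S-\Omega SYS\big)_+\quad\text{over even }Y\text{ with }0\le Y\le I,\ \df(Y)\le1,
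\end{equation}
to absolute accuracy $\frac18$, and return $\rd(Y)$. The program is strictly feasible, as a small multiple of $I$ shows.

\begin{lem}\label{lem_ops}
Let $S$ be an even projector with $\df(S)\le K$, where $K\ge1$. Put $S^+=\textsc{Extend}(S,K)$ and $S^-=\textsc{Reset}(S)$. Then
\[
\df(S^+)\le C_1K,\qquad \rk_\Omega S^+\ge\rk_\Omega S+\gamma\,e(S),\qquad \df(S^-)\le C_0 .
\]
If $\rk_\Omega S\le s_*$, then also $\rk_\Omega S^-\ge s_*-2e(S)$.
\end{lem}

\begin{proof}
The first three inequalities follow from Lemmas~\ref{lem_round}--\ref{lem_exch}. For the last, work in the block $\Omega$. Write $e=e(S)$ and $t=s_*-\rk_\Omega S$, so that $0\le t\le e$.

The matrices $R_*(I-S)R_*$ and $(I-S)R_*(I-S)$ have the same nonzero eigenvalues. So $R_*SR_*$, and hence $SR_*S$, has $s_*-e$ eigenvalues above $\frac12$. On the range of $\Omega S$ this leaves $e-t$ other eigenvalues. Thus the feasible point $R_*$ has objective value at most $(e-t)/2$.

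For the computed $Y$, each eigenvalue of $SYS$ on the range of $\Omega S$ that lies below $\frac18$ contributes more than $\frac38$ to the objective. Their number is an integer not exceeding $\frac43(e-t)+\frac13$, so it is at most $2(e-t)$. By interlacing, $\Omega Y$ has at least $s_*-t-2(e-t)\ge s_*-2e$ eigenvalues in $[\frac18,1]$. Now apply Lemma~\ref{lem_round}.
\end{proof}

\medskip
These bounds complement each other. If $e(S)$ is large, then \textsc{Extend} gains much rank. If it is small, then \textsc{Reset} restores a small defect at little cost in rank. Algorithm~\ref{alg_min} combines the two. In it, $J$ is the least integer with $(1-\gamma)^J\le\gamma/4$, and $K_0=C_1^JC_0$.

\begin{algorithm}[ht]
\caption{Minimal core reduction}\label{alg_min}
\begin{algorithmic}[1]
\Require $H$ of order $N$, and $G$.
\For{$j=1,2$}
\State Put $\Omega=\Omega_j$ and $S_0=0$.
\For{$i=0,\dots,\lceil\log_2N\rceil+1$}
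\State Record $\textsc{Extend}(S_i,K_0)$.
\State Put $S=\textsc{Reset}(S_i)$.
\State For $l=0,\dots,J-1$, replace $S$ by $\textsc{Extend}(S,C_1^lC_0)$.
\State Put $S_{i+1}=S$.
\EndFor
\State Let $R_j$ be a recorded projector of largest $\rk_\Omega$.
\EndFor
\State Return $R=\rd\big(\frac12(R_1+R_2)\big)$.
\end{algorithmic}
\end{algorithm}

\subsection{Reduction of Large Problems}

For a large problem we first find an approximate core of order $O(\cN)$ from matrix-vector products. The existence of such a core is the Weyl--von Neumann argument: keep $k$ singular triplets, group the other singular values in intervals of length $\delta$, and keep $d$ directions for each interval. That construction needs the SVD. We obtain the same order from bidiagonalization.

Call a vector \emph{pure} if it lies in the range of $\Omega_1$ or $\Omega_2$. We build an orthonormal list of pure vectors, and $\Pi$ always denotes the projector onto its current span. Fix an integer $L\ge1$. A \emph{run} from a pure unit vector $z$ with $\Pi z=0$ appends $z$ to the list and computes $y=(I-\Pi)Hz$. It stops if $\|y\|\le L$, and otherwise continues with $y/\|y\|$ in place of $z$. Each appended vector costs one product with $A$ or $A\T$. Since $F=(I-\Pi)H\Pi$ anticommutes with $\Gamma$, its left singular vectors can be chosen pure.

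\begin{algorithm}[ht]
\caption{Bidiagonalization with rounding}\label{alg_gk}
\begin{algorithmic}[1]
\Require Products with $H$, the matrix $G$, and $L$.
\State Put $\Pi=0$ and $F_{-1}=G$.
\For{$j=0,\dots,L$}
\State For each $f$ in a pure orthonormal basis of the range of $F_{j-1}$, run from the normalized $(I-\Pi)f$ if it is nonzero.
\State While $\|(I-\Pi)H\Pi\|>\sqrt2L$, run from a pure dominant left singular vector of $(I-\Pi)H\Pi$.
\State Put $\Pi_j=\Pi$ and $F_j=(I-\Pi_j)H\Pi_j$.
\EndFor
\State In the problem compressed to the range of $\Pi_L$, put $Y=I-\frac1L\sum_{j<L}\Pi_j$.
\State Return $\Pi'=\Pi_L-\rd(Y)$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem_gk}
Let $k$ be the number of singular values of $A$ above $L\delta$. Algorithm~\ref{alg_gk} uses at most $3k+4d(L+1)$ products. Its output satisfies $\Pi'G=G$ and $\|[H,\Pi']\|\le3C_0$.
\end{lem}

\begin{proof}
Suppose that $\rk F_{j-1}\le d$. Line~3 makes at most $d$ runs. After it, $H$ maps every listed vector into the current span, except possibly the last vectors of these runs. So $F=(I-\Pi)H\Pi$ has rank at most $d$, and $\|F\|_F^2\le dL^2$.

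A run in line~4 removes from $F$ a singular triplet with value above $\sqrt2L$, applies a projector to the rest, and adds one column of norm at most $L$. Thus the rank does not increase, and $\|F\|_F^2$ drops by more than $L^2$. By induction $\rk F_j\le d$ for all $j$, and there are at most $2d(L+1)$ runs in total.

From a run $z_1,\dots,z_\ell$ take the vectors $y=(z_{3i-2}+z_{3i-1})/\sqrt2$ for $1\le i\le\ell/3$. Pure vectors satisfy $z\T Hz=0$, so $y\T Hy=z_{3i-1}\T Hz_{3i-2}>L$. Moreover, $Hy$ lies in the span of the list up to $z_{3i}$, so it is orthogonal to all later vectors $y$ of any run. The compression of $H$ to all these vectors is therefore diagonal, with entries above $L$. The positive eigenvalues of $H$ are the nonzero $\sigma_j/\delta$, so $\sum\lfloor\ell/3\rfloor\le k$. This gives $\sum\ell\le3k+4d(L+1)$.

For $j<L$, the range of $H\Pi_j$ lies in that of $\Pi_{j+1}$. Hence $F_j=(\Pi_{j+1}-\Pi_j)H(\Pi_j-\Pi_{j-1})$, with $\Pi_{-1}=0$. These matrices have mutually orthogonal ranges and mutually orthogonal row spaces, so their sum has norm at most $\sqrt2L$. Since $[H,\Pi_j]=F_j-F_j\T$, the compressed problem has $\|[H,Y]\|\le2\sqrt2$.

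Now $Y=0$ on the range of $\Pi_0$, and $Y=I$ on the range of $\Pi_L-\Pi_{L-1}$. So \eqref{eq:round} gives $\Pi_0\le\Pi'\le\Pi_{L-1}$. The first inequality gives $\Pi'G=G$. The second shows that $[H,\Pi']$ equals the commutator in the compressed problem, whose norm is at most $3C_0$.
\end{proof}

\section{Error Analysis}\label{sec_err}

We first analyze Algorithm~\ref{alg_min}.

\begin{lem}\label{lem_min}
Algorithm~\ref{alg_min} returns an even projector $R$ with $\df(R)\le C_2:=C_0C_1K_0$. For both choices of $\Omega$, and for every even projector $R_*$ with $\df(R_*)\le1$, it satisfies $\rk_\Omega R\ge\rk_\Omega R_*$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem_ops}, $\df(S_i)\le K_0$ for all $i$. So every recorded projector has defect at most $C_1K_0$. Convexity and Lemma~\ref{lem_round} give $\df(R)\le C_2$.

Fix $\Omega=\Omega_j$ and $R_*$, and suppose that every recorded projector has $\rk_\Omega<s_*$. Then $t_i=s_*-\rk_\Omega S_i\ge1$ for every $i$ in the loop, and Lemma~\ref{lem_ops} gives $\gamma\,e(S_i)<t_i$. Hence the rank of $\textsc{Reset}(S_i)$ falls short of $s_*$ by at most $2t_i/\gamma$.

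By Lemma~\ref{lem_exch}(i) and Lemma~\ref{lem_ops}, each extension multiplies a positive shortfall by at most $1-\gamma$, and it never lowers the rank. Thus
\[
t_{i+1}\le(1-\gamma)^J\,\frac{2t_i}{\gamma}\le\frac{t_i}2 .
\]
Since $t_0\le N$, the last $t_i$ is less than $1$, a contradiction. Therefore $\rk_\Omega R_j\ge s_*$.

Finally, $\frac12\Omega(R_1+R_2)\ge\frac12\Omega R_j$ has at least $s_*$ eigenvalues in $[\frac12,1]$. Lemma~\ref{lem_round} gives $\rk_\Omega R\ge s_*$.
\end{proof}

\medskip
The main result follows.

\begin{thm}\label{thm_main}
There are an absolute constant $C$ and a deterministic algorithm with the following property. For all $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times d}$ and $\delta,\eta>0$, it returns $P_1$, $Q_1$, $A_{11}\in\mathbb R^{p\times q}$ and $B_1$ such that
\[
\max\{\|A_{12}\|,\|A_{21}\|\}\le C\delta,\qquad \|B_2\|\le C\eta,\qquad p\le p_*(\delta,\eta),\qquad q\le q_*(\delta,\eta).
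\]
It accesses $A$ only through at most $48\cN$ products with $A$ or $A\T$, where $\cN$ is given by \eqref{eq:N}. The remaining work is linear in $m+n$ and polynomial in $\cN$. No knowledge of the singular values is required.
\end{thm}

\begin{proof}
Try Algorithm~\ref{alg_gk} with $L=1,2,4,\dots$, abandoning an attempt when it would exceed $12dL$ products. Suppose that $L\ge\cN/d$, and let $k$ attain the minimum in \eqref{eq:N}. Then $\sigma_{k+1}\le L\delta$ and $k\le dL$. By Lemma~\ref{lem_gk} this attempt needs at most $11dL$ products. So the first successful $L$ is less than $2\cN/d$, and all attempts together use fewer than $24dL<48\cN$ products.

The projector $S=I-\Pi'$ has defect at most $3C_0$. The problem compressed to the range of $\Pi'$ has order $O(\cN)$ and is known from the products already taken. Let $\Omega$ be either block, and let $R_*$ maximize $\rk_\Omega$ among even projectors of defect at most $1$. By Lemma~\ref{lem_exch}(i) and (ii), the compressed problem has an even projector of defect at most $9C_0^2$ whose $\rk_\Omega$ is at least $\rk_\Omega R_*-\rk_\Omega S$.

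Divide the compressed $H$ and $G$ by $9C_0^2$ and apply Algorithm~\ref{alg_min}. Call the output $R'$. By Lemma~\ref{lem_min} and Lemma~\ref{lem_exch}(iii), $R=S+R'$ satisfies
\[
\df(R)\le C:=3C_0+9C_0^2C_2,\qquad \rk_{\Omega_1}R\ge m-p_*,\qquad \rk_{\Omega_2}R\ge n-q_* .
\]
Take for $P_1$ and $Q_1$ orthonormal bases of the two blocks of $I-R=\Pi'-R'$.
\end{proof}

\begin{rem}
The numbers $p_*$ and $q_*$ were minimized separately. The theorem shows that one splitting meets both bounds, at a constant cost in the tolerances. This is the counterpart for inexact data of the minimality in \cite{PS,HPS13}.
\end{rem}

\begin{rem}
Let $\rho>0$ be the least value of $\max\{\|E\|,\|F\|\}$ for which the core of $(A+E)X\approx B+F$ has at most $p$ rows and $q$ columns. With $\eta=\delta$, the algorithm meets these dimensions whenever $\delta\ge\rho$, and it cannot meet them when $C\delta<\rho$. Halving $\delta$ from an upper bound until the first failure therefore determines $\rho$ within a factor $2C$. It also produces a perturbation that attains this accuracy.
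\end{rem}

Some loss in the tolerances is unavoidable.

\begin{thm}\label{thm_hard}
Fix $1\le C<2/\sqrt3$. For rational data it is NP-hard to find a $(C\delta,C\eta)$-core with at most $p_*(\delta,\eta)$ rows.
\end{thm}

\begin{proof}
Finding the independence number $\beta$ of a cubic graph is NP-hard \cite{GJ}. Let $B$ be the vertex-edge incidence matrix of such a graph with $n$ vertices, and let $A=\diag(1,\dots,n)$. Fix a rational $\eta$ with $\sqrt3\le\eta<2/C$.

The rows of $B$ indexed by an independent set have norm $\sqrt3$ and are orthogonal. Discarding them, and the matching columns of $A$, shows that $p_*(\delta,\eta)\le n-\beta$. Any set of rows that contains two adjacent vertices forms a matrix of norm at least $2$.

Take a $(C\delta,C\eta)$-core with $p$ rows, and put $R=P_2P_2\T$. Then $\|[AA\T,R]\|\le2nC\delta$. The diagonal entries of $AA\T$ are distinct integers, so $R$ is within $2n^2C\delta$ of its diagonal part. It is therefore within $4n^2C\delta$ of a coordinate projector $R'$. Choose $\delta$ to be a small constant times $n^{-2}$. Since $\|B\|\le\sqrt6$, we get $\rk R'=n-p$ and $\|R'B\|<2$. So $R'$ selects an independent set, and $n-p\le\beta$. Hence $p\le p_*$ forces $p=n-\beta$.
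\end{proof}

\medskip
The number of products is optimal for every decay of the singular values. The proof uses the standard rotation argument for matrix-vector lower bounds, as in \cite{SER}.

\begin{thm}\label{thm_low}
Let $s_1\ge s_2\ge\dots\ge0$ and $K\ge1$. Define $\cN$ by \eqref{eq:N} with $s_j$ in place of $\sigma_j$. Suppose that $\ell=\lfloor\cN/(102Kd)\rfloor\ge25$ and $n\ge20\ell d$. There is a family of problems with $A\in\mathbb R^{n\times n}$, $\sigma_j\le s_j$, $\|B\|=1$ and exact core of size $\ell d\times\ell d$, for which the following hold.
\begin{itemize}
\item[\rm(i)] Every $(K\delta,\frac14)$-core has at least $7\ell d/9$ rows and at least as many columns.
\item[\rm(ii)] Suppose that a randomized algorithm reads $B$ and, on each problem of the family, returns with probability at least $\frac12$ a $(K\delta,\frac14)$-core with $p+q\le n/10$. Then it uses at least $\ell d/10$ products in the worst case.
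\end{itemize}
\end{thm}

\begin{proof}
Put $\Delta=100K\delta$. Taking $k=\ell d-1$ in \eqref{eq:N} gives $s_{\ell d}\ge\ell\Delta$. Let $A_0$ be diagonal with blocks $(j-\frac12)\Delta I_d$ for $1\le j\le\ell$, followed by zeros. Let $B_0$ consist of $\ell$ blocks $\ell^{-1/2}I_d$, followed by zeros. The family is $A=UA_0V\T$, $B=UB_0$, with $U$ and $V$ orthogonal.

Write $\widehat H=\delta H$ and $\widehat B=[B\T,\,0]\T$, and let $F$ be the projector onto the range of $\widehat H$. The matrix $\widehat B$ has equal weight on $2\ell$ equally spaced eigenvalues of $\widehat H$. So the columns of the matrices $e^{it\widehat H}\widehat B$, for $t=\pi j/(\ell\Delta)$ and $0\le j<2\ell$, form an orthonormal basis of the complexified range of $F$. For a $(K\delta,\frac14)$-core, the projector $\Pi=\diag(P_1P_1\T,Q_1Q_1\T)$ satisfies
\[
\|(I-\Pi)e^{it\widehat H}\widehat B\|\le\tfrac14+tK\delta<\tfrac13 .
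\]
Thus $\tr(\Pi F)\ge\frac{16}9\ell d$. Each block of $F$ has rank $\ell d$, which proves (i).

For (ii), take $U$ and $V$ independent and Haar distributed, and fix the random bits of the algorithm. Replace any output of rank above $n/10$ by $\Pi=0$. Suppose that fewer than $\ell d/10$ products are used. Let $\Pi_0$ be the even projector onto the span of the columns of $\widehat B$, the queries and the answers. Its rank is at most $d+\ell d/5\le0.24\,\ell d$.

Orthogonal maps of the two blocks that fix the range of $\Pi_0$ pointwise change neither the queries nor the answers. So the conditional law of $F$, given these, is invariant under such maps. The conditional expectation of $(I-\Pi_0)F(I-\Pi_0)$ is therefore at most $\ell d\,(n-\rk\Pi_0)^{-1}I$. Splitting $\Pi F=\Pi\Pi_0F+\Pi(I-\Pi_0)F$, we obtain
\[
\mathbb E\tr(\Pi F)=\mathbb E\|\Pi F\|_F^2\le2\cdot0.24\,\ell d+2\cdot\frac n{10}\cdot\frac{\ell d}{0.98\,n}<0.7\,\ell d .
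\]
Success with probability $\frac12$ would make this expectation at least $\frac89\ell d$.
\end{proof}

\section{Illustrative Examples}\label{sec_ex}

The following examples compare Theorem~\ref{thm_main} with the usual reductions. They are worked out analytically.

\begin{exam}
Let $A\in\mathbb R^{n\times n}$ be lower bidiagonal with subdiagonal entries $1$. Let its first $r<n$ diagonal entries be $10$ and the others $2$, and take $b=e_1$.
\end{exam}

The bidiagonalization reproduces the entries of $A$, so none of its coefficients is below $1$. By Weyl's inequality, $r$ singular values are at least $9$ and the others lie in $[1,3]$. Thus, at any tolerance below $1$, neither deflation nor low-rank approximation reduces the problem.

Let $\Pi_U$ and $\Pi_V$ project onto the left and right singular subspaces for $[1,3]$. Put $\mu_j=\max\{\|\Pi_Ue_j\|,\|\Pi_Ve_j\|\}$ and $\mu_0=0$. Applying $\Pi_UA=A\Pi_V$ and its transpose to $e_j$ gives
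\[
10\mu_j\le3\mu_j+\max\{\mu_{j-1},\mu_{j+1}\}\qquad(1\le j\le r).
\]
By induction $\mu_j\le\mu_{j+1}/7$, so $\|\Pi_Ub\|\le7^{-r}$. Hence there is a $(0,7^{-r})$-core of size $r\times r$. For $\delta=\eta=7^{-r}$, Theorem~\ref{thm_main} returns a core of at most this size, whatever $n$ is.

\begin{exam}
Let $A=\diag(1+j/n^2)_{j=0}^n$ and $b=e_0+n^{-3/2}(e_1+\dots+e_n)$, with $\delta=\eta=n^{-2}$.
\end{exam}

Here $\|(A-I)b\|\le n^{-2}$, so $P_1=Q_1=b/\|b\|$ gives a $(\delta,0)$-core of size $1\times1$. Suppose instead that we compute the full SVD, merge singular values by moving each at most $K\delta$, and drop Fourier coefficients of total norm at most $K\eta$. For $K<\sqrt n$ no coefficient can be dropped, and a cluster contains at most $2K+1$ values. At least $n/(2K+1)$ columns remain.

\begin{exam}
Let $\sigma_j=j^{-\alpha}$ with $\alpha>0$, and let $m$ and $n$ be large.
\end{exam}

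Any approximation of $A$ with error $\delta$ has rank at least $\delta^{-1/\alpha}-1$. This bounds from below the number of samples in the randomized core reduction of \cite{ZW}. In contrast, $\cN=O(d+(d/\delta)^{1/(\alpha+1)})$. For $\alpha=d=1$ and $\delta=10^{-8}$ the two quantities are about $10^8$ and $2\cdot10^4$. The difference is greatest for mildly ill-posed problems, where the numerical rank is high.

\section{Conclusion}\label{sec_con}

The minimality of the core problem survives errors in the data, for any number of right-hand sides. With a backward error that is a fixed multiple of the tolerances, one can compute a core that is no larger than the core of any admissible problem. The number of matrix-vector products has the best possible worst-case order.

These results concern complexity in exact arithmetic and the 2-norm. The constant $C$ from our proof is very large, and it is not explicit, because Lemma~\ref{lem_round} uses a limit argument. Its best value, a rounding error analysis, and a Frobenius norm version of Theorem~\ref{thm_main} remain open.

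\begin{thebibliography}{99}
\small
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012), 1704--1721.
\bibitem{Dav} K. R. Davidson, Almost commuting Hermitian matrices, Math. Scand. 56 (1985), 222--240.
\bibitem{Eising} R. Eising, Between controllable and uncontrollable, Systems Control Lett. 4 (1984), 263--264.
\bibitem{FGHO} R. D. Fierro, G. H. Golub, P. C. Hansen and D. P. O'Leary, Regularization by truncated total least squares, SIAM J. Sci. Comput. 18 (1997), 1223--1241.
\bibitem{FR} P. Friis and M. R{\o}rdam, Almost commuting self-adjoint matrices: a short proof of Huaxin Lin's theorem, J. Reine Angew. Math. 479 (1996), 121--131.
\bibitem{GJ} M. R. Garey and D. S. Johnson, Computers and Intractability, Freeman, 1979.
\bibitem{Gu} M. Gu, New methods for estimating the distance to uncontrollability, SIAM J. Matrix Anal. Appl. 21 (2000), 989--1003.
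\bibitem{HMT} N. Halko, P. G. Martinsson and J. A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011), 217--288.
\bibitem{Has} M. B. Hastings, Making almost commuting matrices commute, Comm. Math. Phys. 291 (2009), 321--345.
\bibitem{Her20} D. Herrera, Constructive approaches to Lin's theorem for almost commuting matrices, arXiv:2011.11800.
\bibitem{Her24} D. Herrera, A projection characterization and symmetry bootstrap for elements of a von Neumann algebra that are nearby commuting elements, arXiv:2412.20795.
\bibitem{HPS13} I. Hn\v etynkov\'a, M. Ple\v singer and Z. Strako\v s, The core problem within a linear approximation problem $AX\approx B$ with multiple right-hand sides, SIAM J. Matrix Anal. Appl. 34 (2013), 917--931.
\bibitem{HPS15} I. Hn\v etynkov\'a, M. Ple\v singer and Z. Strako\v s, Band generalization of the Golub--Kahan bidiagonalization, generalized Jacobi matrices, and the core problem, SIAM J. Matrix Anal. Appl. 36 (2015), 417--434.
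\bibitem{KS} I. Kachkovskiy and Y. Safarov, Distance to normal elements in $C^*$-algebras of real rank zero, J. Amer. Math. Soc. 29 (2016), 61--80.
\bibitem{KMNT} D. Kressner, E. Mengi, I. Naki\'c and N. Truhar, Generalized eigenvalue problems with specified eigenvalues, IMA J. Numer. Anal. 34 (2014), 480--501.
\bibitem{Lin} H. Lin, Almost commuting selfadjoint matrices and applications, Fields Inst. Commun. 13 (1997), 193--233.
\bibitem{LS} T. A. Loring and A. P. W. S{\o}rensen, Almost commuting self-adjoint matrices: the real and self-dual cases, Rev. Math. Phys. 28 (2016), 1650017.
\bibitem{Paige} C. C. Paige, Properties of numerical algorithms related to computing controllability, IEEE Trans. Automat. Control 26 (1981), 130--138.
\bibitem{PS} C. C. Paige and Z. Strako\v s, Core problems in linear algebraic systems, SIAM J. Matrix Anal. Appl. 27 (2006), 861--875.
\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, Proc. 50th ACM Symposium on Theory of Computing, 2018.
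\bibitem{SS} D. A. Spielman and N. Srivastava, An elementary proof of the restricted invertibility theorem, Israel J. Math. 190 (2012), 83--91.
\bibitem{YCJ} S. Yu, B. Carpentieri and Y.-F. Jing, Unitary-invariant decomposition of reducible total least squares core problems, arXiv:2605.08091.
\bibitem{ZW} L. Zhang and Y. Wei, Randomized core reduction for discrete ill-posed problem, arXiv:1808.02654.
\end{thebibliography}

\end{document}
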